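# Optimal Loss Correction for Stochastic Pruning of DPO: Exponentially Small Gaps from the Same Model Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic pruning lowers the cost of direct preference optimization (DPO) by executing a random prefix of each response, scoring a fraction $\alpha$ of its positions, and backpropagating through one response. The known bound on the resulting optimality gap has a term of order $1/T$ in the response length and a truncation term that does not decay. We keep the sampling and the model evaluations and change only the scalar loss. For DPO scale $\beta$ and token log-ratios bounded by $U$, the gap becomes $O(e^{-IT}\log T)$, where $I=\int_0^{\pi/(\beta U)}\arcsin(\alpha/\sqrt{1+s^2})\,ds$. This bound does not depend on the truncation level. The exponent is exact: every learner that sees a fraction $\alpha$ of the token scores has worst-case gap $\Omega(e^{-IT}/T)$, even with adaptive selection, no truncation, and unlimited data. For $\beta U\le\pi/2$, the optimal exponent is attained with stochastic gradients bounded independently of $T$. For larger $\beta U$, we obtain bounded gradients with an exponent that is optimal under that constraint up to a factor depending only on $\alpha$.

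## 1 Introduction

DPO trains a policy through a logistic loss on the reward margin between a chosen and a rejected response (Rafailov et al., 2023). Wu et al. (2026) reduce its cost by sampling the executed prefixes, the scored positions, and the backward branch. They insert the sampled margin into the logistic loss. For the full objective $F$ with minimizer $\theta^*$, they prove that a minimizer $\theta^*_{AP}$ of this plug-in objective satisfies

$$
F(\theta^*_{AP})-F(\theta^*)\le\frac{\beta^2\bar v(1-\alpha)}{4\alpha(M_0-1)}+4\beta U(1-\rho). \tag{1}
$$

Here $\rho$ is the minimum executed fraction, $\bar v$ bounds the variance of the scores within a response, $T_0$ is the minimum response length, and $M_0=\max(2,\lceil\rho T_0\rceil)$. They note that the bound is vacuous at their default $\rho=1/2$.

The constant term reflects a real error of the plug-in loss (Sec. 3.3). Other losses can be computed from the same scores, so we ask: *how much accuracy must pruning lose when the scored positions are used as well as possible?*

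Our contributions are:

- a corrected loss for the same pruned step, which replaces both terms of (1) by one exponentially small term (Theorem 1).
- lower bounds with the same exponent for every learner with the same scoring budget, for both the optimality gap and the parameter error (Theorem 2).
- length-independent bounds on the single-branch gradient, an SGD error budget with an exponentially small floor, and a lower bound on the price of bounded noise (Proposition 2, Corollary 1, Proposition 3).

## 2 Related Work

**Token pruning in policy training.** Bound (1) is the only previous guarantee we know for composed pruning of DPO. Our branch estimator is that of Wu et al. (2026), applied to a different loss. NAT (Sang et al., 2026) and PS-PPO (Hwang and Kim, 2026) use inverse inclusion probabilities to make truncated policy gradients unbiased. Their targets are sums over tokens. In DPO the sum lies inside a nonlinear function, and an unbiased margin still gives a biased loss.

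**Debiasing nested averages.** With $k$ inner samples, plug-in estimates in smooth conditional stochastic optimization have bias $O(1/k)$ (Hu et al., 2020). Extrapolation gives higher polynomial orders (He and Kasiviswanathan, 2023). Randomized series can remove the bias entirely (Cesa-Bianchi et al., 2010; Rhee and Glynn, 2015; Beatson and Adams, 2019). They do not respect a hard cap on the number of scored positions, which is what limits peak output memory. Our prefix correction is a single-term randomized telescope in this tradition.

**Polynomial approximation and indistinguishability.** Estimating a polynomial approximant without bias, and proving optimality by moment matching, is an established method (Jiao et al., 2015; Wu and Yang, 2019). Polynomials in the mean reward lead to Bernstein's exponent $\alpha\operatorname{arsinh}(\pi/(\beta U))$, which is strictly smaller than ours. For two-valued scores, symmetrization reduces the problem to approximation on an equispaced grid. There our rate function is the growth rate of the discrete Chebyshev polynomials, whose asymptotics go back to Rakhmanov (1996). Our lower bounds use these polynomials to construct indistinguishable distributions, following ideas from bounded indistinguishability (Bogdanov et al., 2016; Williamson, 2026).

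The main new step is to attain the grid exponent for arbitrary real scores, where this reduction is unavailable. It uses extrapolation from alternation points (Hoel and Levine, 1964) and the localization of weighted polynomials (Mhaskar and Saff, 1985). Our noise analysis uses a variant of a Bernstein-coefficient bound of Vinayak et al. (2019, Lemma 4.4).

## 3 Corrected Graph Pruning

### 3.1 Formulation

Let $\mathcal D$ be a finitely supported distribution of preference pairs. Side $b\in\{w,l\}$ has length $T_b\ge T_0\ge2$. Its scores $u_{b,t}(\theta)$ are the policy–reference log-ratios of its tokens. Define

$$
R_b=\frac1{T_b}\sum_{t=1}^{T_b}u_{b,t},\qquad \ell(x)=\log(1+e^{-\beta x}),\qquad F(\theta)=\mathbb E_{\mathcal D}\,\ell(R_w-R_l).
$$

On the parameter region $\Theta$, the scores are continuously differentiable, with $|u_{b,t}|\le U$ and $\|\nabla u_{b,t}\|\le G$. As in Wu et al. (2026), truncation leaves the retained scores unchanged and the objectives attain their minima. We do not use $\bar v$.

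We also keep their sampling laws. Fix $\alpha,\rho\in(0,1)$ and write $[n]=\{1,\dots,n\}$. Independently on each side, draw $\rho_b$ uniformly from $(\rho,1)$ and execute $M_b=\lceil\rho_bT_b\rceil$ tokens. Score a uniform subset $S_b\subseteq[M_b]$ of size $k_b=\lceil\alpha M_b\rceil$. Independently choose the backward branch $b^\star$ with probabilities $q_w,q_l\ge q_{\min}>0$.

Put $\kappa=\pi/(\beta U)$. For $0\le a\le1$ and $r\ge0$, define the rate function

$$
I(a,r)=\int_0^r\arcsin\frac{a}{\sqrt{1+s^2}}\,ds=\int_0^a\operatorname{arsinh}\frac{r}{\sqrt{1-v^2}}\,dv. \tag{2}
$$

Both expressions integrate $(1-v^2+s^2)^{-1/2}$ over the same rectangle. The function $I$ increases in both arguments and is concave in $r$. Since $x\le\arcsin x\le\pi x/2$, for $r'\ge r$ we have

$$
a(\operatorname{arsinh}r'-\operatorname{arsinh}r)\le I(a,r')-I(a,r)\le\tfrac\pi2a(r'-r). \tag{3}
$$

Our starting point is the representation

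$$
\ell(Us)-\log2+\frac{\beta Us}2=\sum_{m=1,3,5,\dots}\log\Bigl(1+\frac{s^2}{m^2\kappa^2}\Bigr)=\int_0^\infty\frac{1-\cos\omega s}{\omega\sinh\kappa\omega}\,d\omega. \tag{4}
$$

The first equality is the product formula for $\cosh(\beta Us/2)$. The second follows by integrating $1/\sinh\kappa\omega=2\sum_{m\text{ odd}}e^{-m\kappa\omega}$ term by term. Because the two sides are sampled independently, it suffices to estimate $R_b$ and $e^{i\omega R_b/U}$ on each side.

### 3.2 Correcting Position Pruning

Fix one side and drop its index. For a frequency $\omega>0$, put

$$
\tau=\omega/T,\qquad z_t=e^{i\tau u_t/U},\qquad Z=\prod_{t=1}^Tz_t=e^{i\omega R/U}.
$$

For a polynomial $p(z)=\sum_{m\le j}c_mz^m$ and a set $S$ with $|S|\ge j$, define the polar form

$$
p[z_S]=\sum_{m\le j}c_m\binom{|S|}{m}^{-1}e_m(z_S), \tag{5}
$$

where $e_m$ is the $m$th elementary symmetric polynomial. This is the unique symmetric function that is affine in each argument and equals $p(z)$ when all arguments equal $z$. It is a U-statistic: for a uniform subset $S'\subseteq S$ of any fixed size at least $j$,

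$$
\mathbb E\,p[z_{S'}]=p[z_S]. \tag{6}
$$

Thus $j$ scored positions suffice to estimate a polar form of degree $j$ without bias.

**Proposition 1 (Approximation at one frequency).** *For $1\le j\le T-1$ and $\omega>0$, there is a polynomial $p_j$ of degree at most $j$, depending only on $(T,j,\omega)$, such that for all $u\in[-U,U]^T$,*

$$
\bigl|p_j[z_{[T]}]-Z\bigr|\le\epsilon_j(\omega):=\inf_{r\ge0}\exp\Bigl(r\omega-T\,I\bigl(\tfrac{j+1}T,r\bigr)\Bigr). \tag{7}
$$

*For $\tau\ge\arcsin\frac{j+1}T$ we have $p_j=0$ and $\epsilon_j=1$. Below this threshold, the coefficients are continuous in $\omega$.*

Appendix B.1 gives $p_j$ by an interpolation formula whose nodes depend only on $(T,j)$.

### 3.3 Correcting Sequence Pruning

The plug-in gap need not vanish for long responses. Take $\Theta=[0,U/G]$ and one pair with both lengths $T$ and scores

$$
u_{w,t}=G\theta\,t/T,\qquad u_{l,t}=G\theta\,(\mathbb EM+1)/(2T).
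$$

The sampled margin has mean zero, so Jensen's inequality makes $\theta=0$ a plug-in minimizer. The full margin at $\theta=U/G$ tends to $U(1-\rho)/4$. The gap therefore tends to $\log2-\ell(U(1-\rho)/4)>0$.

We remove the truncation error by giving extra weight to the last executed position. Put $h_m=(m-1-\rho T)_+$, and let $z'$ be $z$ with $z_M$ replaced by $1$. For a polynomial $p$, let $p^{(M)}(z)=p[z,\dots,z,1,\dots,1]$, with $M$ copies of $z$ and $T-M$ ones. Define

$$
\begin{aligned}
\mathcal Ap&=p^{(M)}[z_S]+h_M\bigl(p^{(M)}[z_S]-p^{(M)}[z'_S]\bigr),\\
\mathcal Bp&=\frac{\mathbf 1\{M=T\}}{\Pr(M=T)}\,p[z_S],\\
\widehat R&=\frac{M}{Tk}\sum_{t\in S}\bigl(1+h_M\mathbf 1\{t=M\}\bigr)u_t.
\end{aligned} \tag{8}
$$

**Lemma 1 (Exact prefix correction).** *We have $\mathbb E\widehat R=R$. If $\deg p\le\lceil\alpha\rho T\rceil$, then $\mathbb E\mathcal Ap=p[z_{[T]}]$. If $\deg p\le\lceil\alpha T\rceil$, then $\mathbb E\mathcal Bp=p[z_{[T]}]$. Moreover, $\Pr(M=T)\ge1/T$.*

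The operator $\mathcal B$ accepts higher degrees but carries a large weight, so we apply it only to a small remainder. Choose a degree fraction $a\in(0,\alpha]$ and set

$$
d=\max(1,\lfloor aT\rfloor),\qquad d'=\max(1,\lfloor a\rho T\rfloor),\qquad H(\omega)=\mathcal Ap_{d'}+\mathcal B(p_d-p_{d'}). \tag{9}
$$

Then $\mathbb EH=p_d[z_{[T]}]$, which does not depend on $\rho$. The corrected loss is

$$
\widehat{\mathcal L}_a=\log2-\frac\beta2(\widehat R_w-\widehat R_l)+\int_0^\infty\frac{1-\operatorname{Re}\bigl(H_w(\omega)\overline{H_l(\omega)}\bigr)}{\omega\sinh\kappa\omega}\,d\omega. \tag{10}
$$

It involves the scores only at $S_w$ and $S_l$. Write $F_a(\theta)=\mathbb E\widehat{\mathcal L}_a$, averaging over pairs, prefixes, and positions.

### 3.4 Branch Pruning

Backpropagation through the selected side gives

$$
\hat g=\frac1{q_{b^\star}}\sum_{t\in S_{b^\star}}\frac{\partial\widehat{\mathcal L}_a}{\partial u_{b^\star,t}}\,\nabla u_{b^\star,t}. \tag{11}
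$$

High-degree corrections can amplify sampling noise. The next result controls this for $a\le a_\star:=\alpha\min\{1,\kappa/2\}$. Note that $a_\star=\alpha$ when $\beta U\le\pi/2$.

**Proposition 2 (Length-independent noise).** *For every $a\in(0,\alpha]$, the loss (10) is finite and continuously differentiable in the scores, and $\mathbb E\hat g=\nabla F_a$. If $a\le a_\star$, there is $K=K(a,\alpha,\rho,\beta U)$ such that $\|\hat g\|\le K\beta G/q_{\min}$ for all response lengths and all sampling outcomes.*

### 3.5 Composition

Algorithm 1 differs from the step of Wu et al. (2026) only in its loss.

> **Algorithm 1: Corrected stochastic DPO step**
> 1. Draw the prefixes $M_w,M_l$, the positions $S_w,S_l$, and the branch $b^\star$.
> 2. Run the policy and reference on the prefixes and score the selected positions. Record gradients only for the policy on side $b^\star$.
> 3. Compute $\widehat{\mathcal L}_a$ from these scores by (8)–(10).
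> 4. Backpropagate $\widehat{\mathcal L}_a/q_{b^\star}$ and update $\theta$.

**Theorem 1 (Composed optimality gap).** *Let $a\in(0,\alpha]$, $X_0=T_0\,I(a,\kappa)$, and $\log_+x=\max(0,\log x)$. For every $\rho\in(0,1)$ and $\theta\in\Theta$,*

$$
|F_a(\theta)-F(\theta)|\le7\,(4+\beta U+\log_+X_0)\,e^{-X_0}, \tag{12}
$$

$$
\|\nabla F_a(\theta)-\nabla F(\theta)\|\le\mathcal E:=C\beta G\,T_0\log T_0\;e^{-X_0}, \tag{13}
$$

*where $C$ depends only on $(a,\beta U)$. Every minimizer $\theta_a^*$ of $F_a$ satisfies*

$$
F(\theta_a^*)-F(\theta^*)\le14\,(4+\beta U+\log_+X_0)\,e^{-X_0}. \tag{14}
$$

No convexity is required. By (3), at fixed $\beta U$ a tolerance $\varepsilon$ is met once $\alpha T_0$ is a large enough multiple of $\log(1/\varepsilon)$, for any $\rho$. Bound (1) requires $\alpha T_0/(1-\alpha)$ of order $1/\varepsilon$ and $1-\rho$ of order $\varepsilon$.

For illustration, take the defaults $\alpha=0.6$, $\rho=0.5$, $\beta=1$ of Wu et al., with $U=5$ and $T_0=100$. The right side of (1) is at least $10$. The right side of (14) is below $10^{-14}$ for $a=\alpha$, and below $3\times10^{-3}$ for $a=a_\star$.

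**Corollary 1 (Error budget).** *Let $a\le a_\star$, let $\Theta$ be closed and convex, and let $F$ be $\mu$-strongly convex on $\Theta$. Projected SGD with fresh draws of $\hat g$ and steps $\eta_n=2/[\mu(n+2)]$, $n\ge0$, satisfies for $N\ge1$*

$$
\mathbb E\|\theta_N-\theta^*\|^2\le\frac{\mathcal E^2}{\mu^2}+\frac{4K^2\beta^2G^2}{q_{\min}^2\mu^2(N+1)}.
$$

The corresponding floor in Wu et al. (2026) is of order $(1-\rho+1/T_0)^2$. Their analysis also assumes strong convexity of the pruned objective.

## 4 Lower Bounds

### 4.1 The Exponent Is Optimal

A *$k$-position learner* receives independent pairs from $\mathcal D$, possibly infinitely many. For each draw it sees the lengths and selects at most $k$ positions per side, adaptively and possibly at random. At each selected position it receives the entire function $u_{b,t}(\cdot)$. It receives no other information about the draw, and finally outputs $\hat\theta\in\Theta$. This model covers Algorithm 1 with any function of the scored log-ratios as its loss and with any optimizer.

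**Theorem 2 (Matching lower bounds).** *There are $c>0$ and $T_1$, depending only on $(\alpha,\beta U)$, such that the following holds for every $T\ge T_1$ and every $\lceil\alpha T\rceil$-position learner. Both instances below satisfy Sec. 3.1, have all response lengths equal to $T$, and have an interval as $\Theta$.*

*(a) On some instance, $\mathbb EF(\hat\theta)-F(\theta^*)\ge c\,T^{-1}e^{-T I(\alpha,\kappa)}$.*

*(b) On some instance with affine scores and $F''\ge c\beta^2G^2$, we have $\mathbb E|\hat\theta-\theta^*|\ge c\,(U/G)\,e^{-TI(\alpha,\kappa)}$.*

Together with Theorem 1 at $a=\alpha$, this shows that the best worst-case gap at length $T$ is

$$
\exp\bigl(-T\,I(\alpha,\pi/(\beta U))+O(\log T)\bigr).
$$

Sequence and branch pruning therefore cost nothing in the exponent, and adaptive position selection cannot improve it.

### 4.2 The Price of Bounded Noise

For $\kappa<2$, Proposition 2 uses the reduced degree $a_\star=\alpha\kappa/2$. By (3), its exponent is $I(a_\star,\kappa)\ge\alpha\kappa^2/3$. The unrestricted exponent is of order $\alpha\kappa$. The additional factor of $\kappa$ is necessary.

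**Proposition 3.** *Fix $K>0$. Suppose an estimator $\tilde g$ of the per-pair gradient $\nabla\ell(R_w-R_l)$ reads at most $\lceil\alpha T\rceil$ positions per side, possibly adaptively. Suppose also that $\mathbb E\|\tilde g\|^2\le(K\beta G)^2$ on every pair with both lengths $T$ satisfying Sec. 3.1. For $T\ge T_1(\alpha,\beta U,K)$, its bias on some such pair is at least*

$$
c(\alpha,\beta U)\,\beta G\exp\Bigl(-\frac{2\pi\alpha\kappa^2}{1-\alpha}\,T\Bigr).
$$

For $\kappa<2$, the exponent $I(a_\star,\kappa)$ is thus within a factor $6\pi/(1-\alpha)$ of the best gradient-bias exponent under bounded noise.

## 5 Conclusion

Both terms of (1) come from inserting the sampled margin directly into the logistic loss. With a corrected loss, the same model evaluations give an exponentially small optimality gap. Its optimal exponent depends only on the scored fraction and on $\beta U$.

## Limitations

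Our results are theoretical. The loss needs no additional model evaluations, but it requires a one-dimensional integral of symmetric polynomials, whose quadrature and rounding errors we do not analyze. The constant $K$ is not optimized and may be large. Bound (1) can be smaller than (14) for short responses, or when $\bar v$ and $1-\rho$ are both very small. The lower bounds allow score variance up to $U^2$. They exclude learners that use the token text or recognize a pair across epochs. For $\beta U>\pi/2$, the exact exponent under bounded noise remains open.

## Appendix A. Notation

**Arc and chord.** For $\tau<\pi/2$, the *arc* is $\{e^{i\tau s}:|s|\le1\}$, the range of each $z_t$. The *chord* is the segment joining its endpoints. A function is *multi-affine* if it is affine in each $z_t$ separately.

**Norm.** For a function $f$ of the scores, put

$$
\|f\|_*=\sup_u\Bigl(|f|+U\sum_{b,t}\bigl|\partial f/\partial u_{b,t}\bigr|\Bigr),
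$$

where all scores range over $[-U,U]$. The product rule gives $\|fg\|_*\le\|f\|_*\|g\|_*$.

**Derivative bound.** Suppose $\tau<\pi/2$ and $f$ is multi-affine with $|f|\le1$ when all arguments lie on the arc. Comparing the two endpoints bounds its slope in $z_t$ by $1/\sin\tau$. Hence

$$
U\,|\partial f/\partial u_t|\le\tau/\sin\tau\le2. \tag{15}
$$

## Appendix B. Proofs

### B.1 Proof of Proposition 1

Put $v=(j+1)/T$. If $\tau\ge\arcsin v$, then $I(v,r)\le r\tau$ for all $r$. Thus $\epsilon_j=1$, and $p_j=0$ suffices. Assume from now on that $\tau<\arcsin v$.

**Construction.** Let $n=T-j-1$, $\xi_*=\sqrt{1-v^2}/v$, and $W(\xi)=(1+\xi^2)^{T/2}$. Note that $\xi_*<\cot\tau$.

Take the real monic polynomial of degree $n$ that minimizes its maximum modulus relative to $W$ on $[-\xi_*,\xi_*]$. Rescale it to a polynomial $V$ with $\max|V|/W=1$ on that interval. By Chebyshev's alternation theorem, there are nodes $\xi_0<\dots<\xi_n$ in the interval at which $V/W$ alternates between $1$ and $-1$. When $v=1$, this means $V=1$ and $\xi_0=0$. Let $L_0,\dots,L_n$ be the Lagrange basis for these nodes.

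Put $\chi_t=(z_t-\cos\tau)/\sin\tau$ and

$$
\Pi(\xi)=\prod_{t=1}^T(\xi+\chi_t)=\sum_{m=0}^Te_m(\chi)\,\xi^{T-m}.
$$

Then $\sin^T\!\tau\;\Pi(\cot\tau)=Z$. Define

$$
p_j[z_{[T]}]=\sin^T\!\tau\,\Bigl(\Pi(\cot\tau)-\sum_{m=0}^nL_m(\cot\tau)\,\Pi(\xi_m)\Bigr). \tag{16}
$$

Interpolation reproduces $\xi^{T-m}$ for $m\ge j+1$, so only $e_0(\chi),\dots,e_j(\chi)$ survive in (16). The right side is therefore symmetric, multi-affine, and of degree at most $j$ in $z$. It is the polar form of a polynomial $p_j$ whose coefficients are continuous in $\tau$.

**Reduction to one real polynomial.** For real $\xi\le\cot\tau$, the number $c=\cos\tau-\xi\sin\tau$ is nonnegative. Since $\operatorname{Re}z_t\ge\cos\tau$,

$$
\sin^2\!\tau\,|\xi+\chi_t|^2=|z_t-c|^2\le1+c^2-2c\cos\tau=(1+\xi^2)\sin^2\!\tau.
$$

Hence $|\Pi(\xi_m)|\le W(\xi_m)$ at every node, for all scores. Because $\cot\tau$ lies to the right of all nodes, the numbers $L_m(\cot\tau)$ alternate in sign. It follows that

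$$
|p_j[z_{[T]}]-Z|\le\sin^T\!\tau\sum_m|L_m(\cot\tau)|\,W(\xi_m)=\sin^T\!\tau\;|V(\cot\tau)|. \tag{17}
$$

**Growth of $V$.** Suppose $v<1$. Write $\xi=\xi_*(\zeta+\zeta^{-1})/2$ and set

$$
\phi(\zeta)=\frac{1+v}{2v}+\frac{1-v}{2v}\,\zeta^{-2}.
$$

This function has no zeros in $|\zeta|\ge1$. At $\zeta=e^{i\vartheta}$, we have $|\phi|^2=v^{-2}\cos^2\vartheta+\sin^2\vartheta=1+\xi^2$. Thus $V(\xi)\zeta^{-n}\phi(\zeta)^{-T}$ is holomorphic outside the unit disk, including at infinity, and has modulus at most $1$ on the circle.

Choose $\lambda>0$ with $\cot\tau=\xi_*\cosh\lambda$. The maximum principle at $\zeta=e^\lambda$, together with $n=T-Tv$, gives

$$
|V(\cot\tau)|\le e^{-Tv\lambda}\bigl(v^{-1}\cosh\lambda+\sinh\lambda\bigr)^T.
$$

Also $\sin^{-2}\tau=v^{-2}\cosh^2\lambda-\sinh^2\lambda$. So (17) is at most $e^{-TJ}$, where

$$
J=v\lambda-\operatorname{artanh}(v\tanh\lambda).
$$

For $v=1$, the right side of (17) equals $e^{-TJ}$ with $J=-\log\sin\tau$.

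**Identifying the exponent.** Parametrize $\tau$ by $r>0$ through $\sin\tau=v/\sqrt{1+r^2}$. For $v<1$ this gives $\sinh\lambda=r/\sqrt{1-v^2}$ and $dJ/d\lambda=vr^2/(1+r^2)$. In both cases,

$$
\frac{dJ}{dr}=\frac{vr^2}{(1+r^2)\sqrt{1-v^2+r^2}}=-r\,\frac{d\tau}{dr}.
$$

Since $\partial_rI(v,r)=\tau$, the functions $J$ and $I(v,r)-r\tau$ have the same derivative in $r$. Both vanish at $r=0$, so they are equal. For fixed $\tau$, the concave function $r'\mapsto I(v,r')-r'\tau$ is stationary at $r'=r$. Hence $J$ is its maximum and $e^{-TJ}=\epsilon_j(\omega)$. ∎

### B.2 Proof of Lemma 1

The cutoff law is $\Pr(M=m)=(h_{m+1}-h_m)/((1-\rho)T)$. In particular, $\Pr(M=T)=\min\{1,1/((1-\rho)T)\}\ge1/T$.

Whenever $h_m>0$, we have $h_{m+1}-h_m=1$. Therefore any numbers $f_0,\dots,f_T$ satisfy

$$
\mathbb E\bigl[f_M+h_M(f_M-f_{M-1})\bigr]=\frac1{(1-\rho)T}\sum_{m=1}^T\bigl(h_{m+1}f_m-h_mf_{m-1}\bigr)=f_T. \tag{18}
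$$

Take $f_m=p[z_1,\dots,z_m,1,\dots,1]$. Uniqueness of the polar form gives $p^{(M)}[z_{[M]}]=f_M$ and $p^{(M)}[z'_{[M]}]=f_{M-1}$. If $\deg p\le\lceil\alpha\rho T\rceil$, then $\deg p^{(M)}\le k$. By (6), $\mathbb E[\mathcal Ap\mid M]$ is the bracket in (18), which proves the claim for $\mathcal A$.

The choice $f_m=T^{-1}\sum_{t\le m}u_t$ gives the claim for $\widehat R$. The claim for $\mathcal B$ is (6) on the event $M=T$. ∎

### B.3 Proof of Proposition 2

We first bound a polar form on a small subset.

**Lemma 2.** *Let $\tau<\pi/2$ and $\deg p\le j\le n=|S'|$, with $n\ge1$. If $|p|\le1$ on the chord, then*

$$
\|p[z_{S'}]\|_*\le(1+2n)(n+1)\,2^{j^2/n}\cos^{-n}(\tau/2).
$$

*Proof.* Put $P(x)=p(\cos\tau+ix\sin\tau)$, so that $|P|\le1$ on $[-1,1]$. Let $B_m$ be the value of the polar form when $m$ arguments equal $e^{i\tau}$ and the rest equal $e^{-i\tau}$. Multi-affinity gives

$$
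\sum_{m=0}^n\binom nmB_m\zeta^m=(1+\zeta)^nP\Bigl(\frac{\zeta-1}{\zeta+1}\Bigr).
$$

Bernstein's ellipse inequality states that $|P(x)|\le e^{j\lambda}$ when $|x-1|+|x+1|=2\cosh\lambda$ with $\lambda\ge0$. Here $\cosh\lambda=(1+|\zeta|)/|1+\zeta|$. For $0\le v\le1$,

$$
\sup_{\lambda\ge0}(v\lambda-\log\cosh\lambda)=\sum_{m\ge1}\frac{v^{2m}}{2m(2m-1)}\le v^2\log2.
$$

Taking $v=j/n$ bounds the generating polynomial in modulus by $2^{j^2/n}(1+|\zeta|)^n$. Cauchy's estimate and the standard inequality $\inf_{x>0}(1+x)^nx^{-m}\le(n+1)\binom nm$ give $|B_m|\le(n+1)2^{j^2/n}$.

Each point $e^{i\tau s}$ of the arc equals $c_+e^{i\tau}+c_-e^{-i\tau}$ for complex numbers with $c_++c_-=1$. They satisfy $|c_\pm|=\sin(\tau(1\pm s)/2)/\sin\tau$, so $|c_+|+|c_-|\le1/\cos(\tau/2)$. Expanding in each argument bounds the polar form by $\cos^{-n}(\tau/2)\max_m|B_m|$. Finally, apply (15). ∎

Put $\gamma=a/\alpha\in(0,1]$. In the next lemma, constants $C$ depend only on $(a,\alpha,\rho)$.

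**Lemma 3.** *For every $T\ge2$, every $\omega>0$, and every outcome of $(M,S)$,*

$$
\|H-1-i\omega\widehat R/U\|_*\le C\omega^2e^{0.99\gamma\omega}.
$$

*Proof.* Since $h_M\le M\le k/\alpha$, the weights in $\widehat R$ sum to at most $1+1/\alpha$. Thus $\|\widehat R/U\|_*\le C$.

If $\tau\ge\arcsin((d+1)/T)$, then $H=0$ and $\omega\ge2$, and the claim follows. Otherwise $\tau<\pi/2$ and $\tau\le\frac\pi2(a+2/T)$, so $T\tau^2\le\frac\pi2a\omega+\frac{\pi^2}2$. The function $-\tau^{-2}\log\cos(\tau/2)$ increases on $(0,\pi/2]$. Hence

$$
\cos^{-T}(\tau/2)\le2^{2T\tau^2/\pi^2}\le2^{1+a\omega/\pi}. \tag{19}
$$

Introduce the linear polynomial $p_0(z)=1+T(z-1)$. For $1\le j\le d$, the difference $\delta_j=p_j-p_{j-1}$ has degree at most $j$, and

$$
H=\mathcal Ap_0+\sum_{j=1}^{d'}\mathcal A\delta_j+\sum_{j=d'+1}^d\mathcal B\delta_j. \tag{20}
$$

*The first term.* We have $\mathcal Ap_0=1+\frac Mk\sum_{t\in S}(1+h_M\mathbf 1\{t=M\})(z_t-1)$ and $\|z_t-1-i\tau u_t/U\|_*\le\frac32\tau^2$. Therefore $\|\mathcal Ap_0-1-i\omega\widehat R/U\|_*\le C\omega^2$.

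*The differences on the full response.* The identity

$$
Z-p_0[z_{[T]}]=\sum_t(z_t-1)\Bigl(\prod_{s<t}z_s-1\Bigr)
$$

bounds the error of $p_0$ by $\omega^2/2$.

Let $r_0=0.76\gamma$ and $\lambda_0=\operatorname{arsinh}r_0<\log4$. By (3) and (7), $\epsilon_j\le e^{r_0\omega-(j+1)\lambda_0}$. Choosing $r=2/\omega$ in (7) also gives $\epsilon_j\le e^2(\omega/4)^{j+1}$. Use the first bound for $\omega\ge1$ and the second for $\omega<1$. We obtain

$$
|\delta_j[z_{[T]}]|\le C\omega^2e^{r_0\omega-j\lambda_0}. \tag{21}
$$

By multi-affinity, (21) remains valid when the arguments lie in the convex hull of the arc. This set contains $1$ and the chord. So (21) also bounds $\delta_j^{(M)}$ on the chord, including $\delta_j^{(T)}=\delta_j$.

*The differences on the sample.* Set $n_1=1$ and $n_j=\lceil j/\gamma\rceil$ for $j\ge2$. Then $n_j\ge j$ and $j^2/n_j\le\gamma j+1$. If $2\le j\le d'$, then $j/\gamma\le\alpha\rho T$, so $n_j\le k$. If $d'<j\le d$, then $j/\gamma\le\alpha T$, so $n_j\le k$ on the event $M=T$.

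By (6), each polar form in the $j$th term of (20) is an average over the $n_j$-subsets of $S$, and Lemma 2 applies to each subset. Replacing $z$ by $z'$ sets $u_M=0$ and does not increase the norm. It changes only the subsets containing $M$, which form a fraction at most $n_j/k$. Thus $\mathcal A$ costs a factor at most $1+2h_Mn_j/k\le1+2n_j/\alpha$. For $j>d'$, the operator $\mathcal B$ costs a factor at most $T\le j/(a\rho)$.

Combining these facts with (19) and (21), the $j$th term of (20) has norm at most

$$
C\,j^3\,2^{\gamma j}e^{-j\lambda_0}\;\omega^2e^{r_0\omega}\,2^{a\omega/\pi}.
$$

Concavity gives $\lambda_0\ge\gamma\operatorname{arsinh}(0.76)>\gamma\operatorname{arsinh}(3/4)=\gamma\log2$. The sum over $j$ is therefore bounded independently of $T$. Since $a\le\gamma$, we also have $r_0+a(\log2)/\pi\le0.99\gamma$. ∎

*Proof of Proposition 2.* Substitute the expansion of Lemma 3 on both sides. In $H_w\overline{H_l}$, the linear term $i\omega(\widehat R_w-\widehat R_l)/U$ is purely imaginary. Submultiplicativity gives

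$$
\bigl\|1-\operatorname{Re}(H_w\overline{H_l})\bigr\|_*\le C\omega^2(1+\omega^2)e^{1.98\gamma\omega}. \tag{22}
$$

For $\omega\ge\frac\pi2\max_bT_b$, the numerator in (10) equals $1$. Together with (22), this proves convergence and justifies differentiation under the integral for every $a\le\alpha$. Averaging (11) over $b^\star$ gives $\nabla\widehat{\mathcal L}_a$. The remaining expectations are finite sums, so $\mathbb E\hat g=\nabla F_a$.

If $a\le a_\star$, then $1.98\gamma\le0.99\kappa$. The right side of (22) is then integrable against $1/(\omega\sinh\kappa\omega)$, with an integral $C'$ independent of the lengths. Hence

$$
\sum_{b,t}\bigl|\partial\widehat{\mathcal L}_a/\partial u_{b,t}\bigr|\le\beta(1+1/\alpha)+C'/U=:K\beta.
$$

Inserting this into (11) completes the proof. ∎

### B.4 Proof of Theorem 1

Fix a pair and put $D_b=\mathbb EH_b-Z_b$. By Lemma 1 and Proposition 1, $|D_b|\le\epsilon^{(b)}\le1$, where $\epsilon^{(b)}$ denotes $\epsilon_d$ on side $b$. Independence of the sides and (4) give

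$$
\ell(R_w-R_l)-\mathbb E\widehat{\mathcal L}_a=\int_0^\infty\frac{\operatorname{Re}\bigl(D_w\overline{Z_l}+Z_w\overline{D_l}+D_w\overline{D_l}\bigr)}{\omega\sinh\kappa\omega}\,d\omega. \tag{23}
$$

The numerator has modulus at most $\frac32(\epsilon^{(w)}+\epsilon^{(l)})$.

**Loss bias.** Consider one side and put $X=T\,I(a,\kappa)$. We have $d+1\ge\max(2,aT)$. The choices $r=0$, $r=\kappa$, and $r=\kappa+2/\omega$ in (7) give

$$
\epsilon_d(\omega)\le\min\Bigl\{1,\;e^{\kappa\omega-X},\;\tfrac12(1+2\kappa)^2\omega^2e^{\kappa\omega-X}\Bigr\}. \tag{24}
$$

The third bound uses (3), $\operatorname{arsinh}(\kappa+2/\omega)\ge\log(4/\omega)$, $\operatorname{arsinh}\kappa\le\log(1+2\kappa)$, and $e^2/16<1/2$.

For $s>0$, we have $e^s/\sinh s\le2.32\max(1,1/s)$. Split the integral of $\epsilon_d/(\omega\sinh\kappa\omega)$ into three ranges.

- For $\kappa\omega\le1$, use the last two bounds in (24) and $\int_0^\infty\min(1,c^2\omega^2)\,\omega^{-2}d\omega=2c$. The contribution is at most $2.32\sqrt2\,(2+1/\kappa)e^{-X}\le(6.6+1.05\beta U)e^{-X}$.
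- For $1\le\kappa\omega\le\max(1,X)$, the second bound gives at most $2.32\,e^{-X}\log_+X$.
- For $\kappa\omega\ge\max(1,X)$, the first bound gives at most $2.32\,e^{-X}$.

Consequently,

$$
\int_0^\infty\frac{\epsilon_d(\omega)}{\omega\sinh\kappa\omega}\,d\omega\le\frac73\,(4+\beta U+\log_+X)\,e^{-X}. \tag{25}
$$

The right side decreases in $X$, and $X\ge X_0$. Substituting into (23) and averaging over pairs proves (12). Applying (12) at $\theta_a^*$ and $\theta^*$, with $F_a(\theta_a^*)\le F_a(\theta^*)$, proves (14).

**Gradient bias.** We have $U\sum_t|\partial Z_b/\partial u_{b,t}|=\omega$. We also have

$$
U\sum_t|\partial D_b/\partial u_{b,t}|\le(2T_b+\omega)\,\epsilon^{(b)}.
$$

Below the threshold of Proposition 1 this follows from (15), because $D_b$ is multi-affine. At or above the threshold, $D_b=-Z_b$ and $\epsilon^{(b)}=1$.

By the product rule, the $\theta$-gradient of the numerator in (23) has norm at most $(G/U)\sum_b(4T_b+3\omega)\epsilon^{(b)}$. The same three ranges give

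$$
\int_0^\infty\frac{\epsilon_d(\omega)}{\sinh\kappa\omega}\,d\omega\le C(\beta U)\,(1+X)e^{-X}.
$$

With (25), this bounds the per-pair gradient bias by $C\beta G\sum_bT_b\log T_b\;e^{-T_bI(a,\kappa)}$.

For $T=T_0+s$ with $s\ge0$, we have $T\log T\le(1+s)^2T_0\log T_0$. The function $(1+s)^2e^{-sI(a,\kappa)}$ is bounded. Averaging over pairs therefore proves (13). ∎

### B.5 Proof of Corollary 1

Put $\Gamma=K\beta G/q_{\min}$. Strong convexity and optimality of $\theta^*$ give $\langle\nabla F(\theta),\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|^2$. By (13) and Young's inequality,

$$
2\langle\nabla F_a(\theta),\theta-\theta^*\rangle\ge\mu\|\theta-\theta^*\|^2-\mathcal E^2/\mu.
$$

Let $\Lambda_n=\mathbb E\|\theta_n-\theta^*\|^2-\mathcal E^2/\mu^2$. Nonexpansiveness of the projection and Proposition 2 yield

$$
\Lambda_{n+1}\le(1-\mu\eta_n)\Lambda_n+\eta_n^2\Gamma^2=\frac n{n+2}\Lambda_n+\frac{4\Gamma^2}{\mu^2(n+2)^2}.
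$$

Thus $\Lambda_1\le\Gamma^2/\mu^2$. Since $\frac n{(n+1)(n+2)}+\frac1{(n+2)^2}\le\frac1{n+2}$, induction gives $\Lambda_N\le4\Gamma^2/[\mu^2(N+1)]$. ∎

### B.6 Proof of Theorem 2

**Indistinguishable score distributions.** Let $k=\lceil\alpha T\rceil$. Draw $p$ uniformly from $[0,1]$, and then draw independent signs $x_1,\dots,x_T$ with $\Pr(x_t=1\mid p)=p$. Call the resulting law $\nu$. Under $\nu$, the mean $s=T^{-1}\sum_tx_t$ is uniform on $\{-1+2m/T:0\le m\le T\}$.

Let $Q_0,\dots,Q_T$ be the orthonormal polynomials of $s$, with positive leading coefficients. These are rescaled discrete Chebyshev polynomials (Szegő, 1975, §2.8). The polynomial $Q_j$ has the parity of $j$. With $Q_{-1}=0$, their classical recurrence for $j<T$ is

$$
sQ_j=A_{j+1}Q_{j+1}+A_jQ_{j-1},\qquad A_j^2=\frac{j^2}{4j^2-1}\cdot\frac{(T+1)^2-j^2}{T^2}. \tag{26}
$$

For $k<n\le T$, let $\nu_\pm$ have densities $2\max(\pm Q_n(s),0)/\mathbb E_\nu|Q_n|$ with respect to $\nu$. These are probability laws because $\mathbb E_\nu Q_n=0$. For every $f$,

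$$
\mathbb E_+f-\mathbb E_-f=\frac{2\,\mathbb E_\nu[Q_nf]}{\mathbb E_\nu|Q_n|},\qquad\mathbb E_\nu|Q_n|\le1. \tag{27}
$$

If $f$ depends on at most $k$ signs, then $\mathbb E_\nu[f\mid s]$ is a polynomial of degree at most $k$, so the difference vanishes. The probability of an adaptive transcript is the product of the learner's selection probabilities and the probability of specified values for at most $k$ signs. Hence transcripts have the same law under $\nu_+$ and $\nu_-$. This extends to any number of independent draws.

**Correlation with the loss.** For $r>0$ and $1\le n\le T$, put $\Phi_n(r)=i^{-n}\,\mathbb E_\nu[Q_n(s)/(r-is)]$. We claim that $\Phi_n(r)$ is real and

$$
\Phi_n(r)\ge\frac{A_n\,r}{(1+r)(1+r^2)}\exp\Bigl(-T\,I\bigl(\tfrac{n-1}T,r\bigr)\Bigr). \tag{28}
$$

Write $Q_j(-ir)=(-i)^jY_j$. By (26), $A_{j+1}Y_{j+1}=rY_j+A_jY_{j-1}$ with $Y_0=1$, so $Y_0,\dots,Y_T$ are positive. The quotient $(Q_n(s)-Q_n(-ir))/(r-is)$ is a polynomial of degree $n-1$. Orthogonality and the symmetry of $s$ give

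$$
Y_n\Phi_n(r)=\mathbb E_\nu\frac{Q_n(s)^2}{r-is}=\mathbb E_\nu\frac{rQ_n(s)^2}{r^2+s^2}\ge\frac r{1+r^2}. \tag{29}
$$

To bound $Y_n$, let $\Gamma_j=\exp\operatorname{arsinh}(r/(2A_j))$ for $j\ge1$. Then

$$
A_j\Gamma_j=r+A_j/\Gamma_j=r/2+\sqrt{r^2/4+A_j^2}.
$$

This quantity decreases in $j$, because $A_j$ does. Put $P_j=A_{j+1}(Y_{j+1}+Y_j/\Gamma_{j+1})$. Since $A_1\le1$, we have $P_0\le r+1$. For $1\le j<n$,

$$
P_j=A_{j+1}\Gamma_{j+1}Y_j+A_jY_{j-1}\le A_j\Gamma_jY_j+A_jY_{j-1}=\Gamma_jP_{j-1}.
$$

By (26), $4A_j^2\ge1-((j-1)/T)^2$. The second integrand in (2) is increasing, so $\sum_{j=1}^{n-1}\log\Gamma_j\le T\,I((n-1)/T,r)$. Therefore

$$
A_nY_n\le P_{n-1}\le(1+r)\,e^{T I((n-1)/T,\,r)}.
$$

Together with (29), this proves (28).

For even $n\ge2$, combine (4) with the identity

$$
\log(1+s^2/r_0^2)=2\int_{r_0}^\infty\Bigl(\frac1r-\frac r{r^2+s^2}\Bigr)dr.
$$

For odd $n$, use the derivative of (4), namely $\tanh(\beta Us/2)=\frac4{\beta U}\sum_{m\text{ odd}}s/(s^2+m^2\kappa^2)$. The real and imaginary parts of $1/(r-is)$ are $r/(r^2+s^2)$ and $s/(r^2+s^2)$. Since $\Phi_n>0$, no terms cancel, and

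$$
\begin{aligned}
|\mathbb E_\nu[Q_n\ell(Us)]|&=2\sum_{m\text{ odd}}\int_{m\kappa}^\infty\Phi_n(r)\,dr&&(n\text{ even}),\\
|\mathbb E_\nu[Q_n\tanh(\beta Us/2)]|&=\frac4{\beta U}\sum_{m\text{ odd}}\Phi_n(m\kappa)&&(n\text{ odd}).
\end{aligned}
$$

Fix $\delta\in(0,1)$ and suppose $2\le n\le\delta T+3$. For large $T$, the coefficient $A_n$ is bounded below by a positive constant. The function $I$ is increasing and is Lipschitz near $(\delta,\kappa)$. Keep only $r\in[\kappa,\kappa+1/T]$ in the first formula and $m=1$ in the second. By (28), with $c=c(\delta,\beta U)>0$,

$$
|\mathbb E_\nu[Q_n\ell(Us)]|\ge cT^{-1}e^{-TI(\delta,\kappa)}\qquad(n\text{ even}), \tag{30}
$$

$$
|\mathbb E_\nu[Q_n\tanh(\beta Us/2)]|\ge c\,e^{-TI(\delta,\kappa)}\qquad(n\text{ odd}). \tag{31}
$$

In both parts below, take $\delta=\alpha$ and use the rescaled parameter $\vartheta=G\theta/U$.

**Part (a).** Let $\vartheta\in[0,1]$ and choose the even $n\in\{k+1,k+2\}$. Both laws $\nu_\pm$ are invariant under $x\mapsto-x$. Hence

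$$
f_\pm(\vartheta):=\mathbb E_\pm\ell(U\vartheta s)=\mathbb E_\pm\log\bigl(2\cosh(\beta U\vartheta s/2)\bigr).
$$

Their average $\bar f$ satisfies $0\le\bar f'\le\beta U/2$. Define a smooth function $\psi$ by

$$
\ell(-\psi(\vartheta))=\log2+\bar f(1)-\bar f(\vartheta).
$$

The map $x\mapsto\ell(-x)$ has slope at least $\beta/2$ on $[0,\infty)$. Thus $0\le\psi\le U$ and $|\psi'|\le U$.

Define two instances. With probability $1/2$, a pair has $u_{w,t}=U\vartheta x_t$ and $u_{l,t}=0$, where $x\sim\nu_\pm$. Otherwise it has $u_{w,t}=0$ and $u_{l,t}=\psi(\vartheta)$. Both instances satisfy the score and gradient bounds. With $f=f_+-f_-$, their objectives are

$$
F_\pm=\tfrac12\bigl(\log2+\bar f(1)\bigr)\pm\tfrac14f.
$$

At every $\vartheta$, the two optimality gaps sum to $(\max f-\min f)/4$. Since $f(0)=0$, this is at least $|f(1)|/4$. The learner's output has the same law on both instances, so one expected gap is at least $|f(1)|/8$. Equations (27) and (30) finish part (a).

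**Part (b).** Let $\vartheta\in[-1,1]$ and choose the odd $n\in\{k+1,k+2\}$. One response has scores $Ux_t$ with $x\sim\nu_\pm$, and the other has all scores equal to $U\vartheta$. A fair coin decides which is chosen. Then

$$
F_\pm(\vartheta)=\mathbb E_\pm\log\bigl(2\cosh(\beta U(s-\vartheta)/2)\bigr),\qquad\frac{(\beta U)^2}{4\cosh^2(\beta U)}\le F_\pm''(\vartheta)\le\frac{(\beta U)^2}4.
$$

The minimizers are stationary points because $F'_\pm(-1)\le0\le F'_\pm(1)$. Since $Q_n$ is odd, $F_-(\vartheta)=F_+(-\vartheta)$. The minimizers are therefore $\pm\vartheta^*$ for some $\vartheta^*$. By this symmetry and (27),

$$
\frac{(\beta U)^2}4|\vartheta^*|\ge|F_+'(0)|\ge\frac{\beta U}2\,\bigl|\mathbb E_\nu[Q_n\tanh(\beta Us/2)]\bigr|.
$$

The output has the same law on both instances, so its expected distance from one of the minimizers is at least $|\vartheta^*|$. Apply (31) and return to $\theta=U\vartheta/G$. ∎

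### B.7 Proof of Proposition 3

We use the notation of Appendix B.6. Consider $\Theta=[-U/G,U/G]$ and the pairs $u_{w,t}=Ux_t$, $u_{l,t}=G\theta$. At $\theta=0$, the true gradient is

$$
g(x)=\tfrac12\beta G\bigl(1-\tanh(\beta Us/2)\bigr).
$$

Draw $x\sim\nu$. Since $\mathbb E_\nu|Q_n|\le1$, the largest bias over these pairs is at least

$$
|\mathbb E[Q_ng]|-|\mathbb E[Q_n\tilde g]|. \tag{32}
$$

If $\kappa\ge(1-\alpha)/4$, choose the odd $n\in\{k+1,k+2\}$. The second term of (32) vanishes by indistinguishability. The claim then follows from (31), since (3) gives $I(\alpha,\kappa)\le\frac\pi2\alpha\kappa\le2\pi\alpha\kappa^2/(1-\alpha)$.

Otherwise put $\delta=4\alpha\kappa/(1-\alpha)<\alpha$ and choose an odd $n\in[\delta T,\delta T+2]$. For large $T$, we have $2\le n\le k$. We may assume that the estimator reads exactly $k$ signs. Given $p$ and the estimator's random seed, the signs in the order read and the unread signs are independent with the same bias. In bounding (32), we may therefore assume that it reads $x_1,\dots,x_k$. Cauchy–Schwarz gives

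$$
|\mathbb E[Q_n\tilde g]|\le K\beta G\,\sigma_n,\qquad\sigma_n=\bigl\|\mathbb E[Q_n\mid x_1,\dots,x_k]\bigr\|_{L^2}.
$$

To compute $\sigma_n$, let $N_m$ count the positive signs among the first $m$. It is uniform on $\{0,\dots,m\}$. Let $Q^{(m)}_j$ be its orthonormal polynomials, so that $Q_n=Q_n^{(T)}(N_T)$. We use two facts.

- Conditioning a polynomial of degree $j\le k$ in $N_k$ on $N_T$ gives a polynomial of degree $j$. By the hypergeometric factorial moments, the leading coefficient is multiplied by $\binom kj/\binom Tj$.
- Conditioning a polynomial of degree $j$ in $N_T$ on $x_1,\dots,x_k$ gives a polynomial of degree at most $j$ in $N_k$. Indeed, $N_T-N_k$ is binomial given $p$, and the posterior law of $p$ is $\mathrm{Beta}(N_k+1,k-N_k+1)$, whose $m$th moment has degree $m$ in $N_k$.

So $\mathbb E[Q_n\mid x_1,\dots,x_k]$ has degree at most $n$ and is orthogonal to all lower degrees. It is a multiple of $Q_n^{(k)}$, with coefficient $\mathbb E[Q_n^{(T)}Q_n^{(k)}]$. By (26), the leading coefficient of $Q_n^{(m)}$ in $N_m$ is $\prod_{j=1}^n((m+1)^2-j^2)^{-1/2}$ times a factor independent of $m$. The first fact now gives

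$$
\begin{aligned}
\sigma_n&=\prod_{j=1}^n\frac{k+1-j}{T+1-j}\sqrt{\frac{(T+1)^2-j^2}{(k+1)^2-j^2}}\\
&=\exp\Bigl(-\sum_{j=1}^n\Bigl[\operatorname{artanh}\frac j{k+1}-\operatorname{artanh}\frac j{T+1}\Bigr]\Bigr)\\
&\le\exp\Bigl(-\frac{n^2}2\Bigl(\frac1{k+1}-\frac1{T+1}\Bigr)\Bigr)\le Ce^{-2\kappa\delta T}.
\end{aligned}
$$

The last step uses $\delta^2(1-\alpha)/(2\alpha)=2\kappa\delta$. By (31) and (3), the first term of (32) is at least $c\beta G\,e^{-\pi\kappa\delta T/2}$. Since $\pi/2<2$, it is at least twice the second term for large $T$. Finally, $\pi\kappa\delta/2=2\pi\alpha\kappa^2/(1-\alpha)$. ∎
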